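# Latent-Frame Rotation and the Lifetime of Retained Task Heads in Vehicular Multi-Task Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical multi-task federated learning in vehicular networks averages a shared autoencoder, while each vehicle keeps its task heads, even across disconnections. The existing analysis bounds the gradient norm in terms of the mismatch between aggregation weights and target weights. This paper determines how far that guarantee can be strengthened to keep retained heads usable. Near a nondegenerate manifold of minimizers on which each local loss is constant, mismatch moves a smooth model along the manifold only at second order, and fast cyclic mismatch moves it in proportion to the area the cycle encloses. We then treat linear autoencoders of width $k\ge2$ with at least three learners, realizable spanning tasks, generic input covariances and exact gradients. With two or more local steps, the worst-case lifetime of heads retained at a minimizer is
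$$\Theta\!\left(\frac1{h\,(\delta\min\{\delta,h\Delta\}+h)}\right)$$
rounds. Here $h$ is the small step per round, $\delta$ bounds the mismatch and is at most the least target weight, and $\Delta$ bounds the accumulated mismatch. With more than $k$ learners, Robbins–Monro steps and a nonincreasing mismatch bound $\bar\delta_r$, the exact threshold for local convergence of the encoder is $\sum_r h_r\bar\delta_r^2<\infty$. In a three-platoon example, re-clustering alone takes an absent vehicle from perfect to nearly zero accuracy, under every reliability rule, while connected vehicles remain nearly perfect.

**Index Terms:** Hierarchical federated learning, multi-task learning, lower bounds, holonomy, vehicular networks.

## I. Introduction

Vehicles in an ad hoc network learn different tasks from different data, and they often lose contact with the infrastructure. The AERO-HMTFL framework of HaghighiFard and Coleri [1] serves them with a split model. An autoencoder is averaged within clusters and then at the Evolved Packet Core (EPC), while the task heads stay on board. A returning vehicle attaches its old head to the newest encoder.

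Theorem 1 of [1] bounds the average squared gradient. Its corollary gives ergodic stationarity over $R$ rounds when the learning rate satisfies $\eta_R\to0$ and $\eta_RR\to\infty$, and the weight mismatch satisfies $R^{-1}\sum_r\delta_r^2\to0$. A returning vehicle needs more than this. Changing the latent coordinates of the encoder, decoder and active heads together leaves every training loss unchanged, but invalidates a head that was absent. Neither the gradient norm nor the accuracy reported in [1], which is averaged over participants, detects such a change. We ask how quickly it can occur.

### A. Related Work

Shared representations with private heads are analyzed in [2], [3], and arbitrary or cyclic participation in [4], [5]. Those guarantees concern gradients, objective values or subspaces, so they do not control latent coordinates. Standard results on convergence of the iterates of inexact descent methods assume summable errors [6], which here means $\sum_r h_r\delta_r<\infty$. Compatibility between successive encoders is studied empirically in [7].

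The closest phenomenon is the diffusive rotation of a linear autoencoder under sampling noise, derived by Pashakhanloo and Koulakov [8]. Noise-driven motion along manifolds of minimizers is analyzed in [9], [10], from which we take the idea of tracking a projection onto the manifold. Lim, Kim and Moon [11] compute the second-order term created by local steps. The rotation studied here needs neither noise nor local steps, and its direction is set by the order of the cluster changes.

Lie brackets are known to describe the effect of task order in training [12], [13]. Our averaging argument adapts the theory of oscillatory controls [14], and the mechanism is a geometric phase in the sense of [15]. Holonomy of representations along loops in input space is considered in [16], whereas our loops lie in the space of aggregation weights. We know of no earlier matching bounds on the lifetime of retained heads, or of the threshold proved below.

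### B. Main Contributions

- For smooth models near a nondegenerate manifold of minimizers on which the local losses are constant, we bound the drift and find its leading term under cyclic weights. Mini-batch noise is allowed (Theorems 1 and 2).
- For linear autoencoders with realizable spanning tasks and generic covariances, we determine the worst-case head lifetime up to instance-dependent constants. With exact gradients and at least two local steps, the bounds match for all small steps and mismatches (Theorem 3).
- For the same model, with more learners than latent dimensions, we find the exact summability threshold for local convergence. Beyond it, an exact-gradient run can converge in loss while accumulating on a manifold of dimension $k(k-1)/2$ (Theorem 4).
- We realize the effect within the protocol of [1], with a closed-form rotation rate (Corollary 1).

Section II fixes the model. Section III treats general smooth losses, and Section IV the linear autoencoder. Section V gives the example, and Section VI concludes.

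## II. System Model

There are $N$ learners, a shared autoencoder $\theta$, and private heads $\phi_i$. Learner $i$ samples independently from finitely many smooth mini-batch losses with mean $L_i(\theta,\phi_i)$. *Exact gradients* means that it always uses $L_i$.

In round $r$, each learner takes $\tau$ simultaneous gradient steps on $(\theta,\phi_i)$ with rate $\eta_r$ and keeps its head. The EPC averages the resulting autoencoders with a probability vector $a_r$, the effective weight vector of [1]. We assume that $a_r$ is determined by the history $\mathcal F_r$ before the round's batches are drawn. This is automatic in deterministic runs.

Fix target weights $p$ with $p_{\min}=\min_ip_i>0$, and put
$$h_r=\tau\eta_r,\qquad u_r=a_r-p,\qquad \delta_r=\|u_r\|_1 .$$
A schedule $(u_r)$ has *discrepancy at most* $\Delta$ if $\|\sum_{r\in I}u_r\|_1\le\Delta$ for every interval $I$ of rounds. The value $\Delta=\infty$ is allowed.

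With exact gradients, a learner can represent a platoon whose vehicles have identical data and heads. If platoon $i$ forms $m_i$ clusters of its own, the uniform EPC average of [1] gives
$$a_{r,i}=m_i\Big/\sum_jm_j, \tag{1}$$
whatever reliability weights are used within clusters. An absent vehicle holds a frozen copy of a learner's head while that learner continues to train. Its absence therefore does not change the objective.

## III. Latent-Frame Drift in Hierarchical Multi-Task Learning

### A. Objective and Equivalent Update

Write $\omega=(\theta,\phi_1,\dots,\phi_N)$ and $F=\sum_ip_iL_i$. We use the norm $\|\omega\|^2=\|\theta\|^2+\sum_ip_i\|\phi_i\|^2$. The head components of $\nabla F$ are then $\nabla_{\phi_i}L_i$, and $\|\nabla F\|$ dominates the stationarity measure $\|\nabla_\theta F\|$ of [1].

Let $X_i=(\nabla_\theta L_i,0,\dots,0)$. On bounded sets, Taylor expansion of one round gives
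$$\omega_{r+1}=\omega_r-h_r\Big[\nabla F(\omega_r)+\sum_iu_{r,i}X_i(\omega_r)+\zeta_r\Big]+O(h_r^2), \tag{2}$$
where $\zeta_r$ is bounded and $\mathbb E[\zeta_r\mid\mathcal F_r]=0$. With exact gradients, $\zeta_r=0$.

Constants may depend on the losses, $p$, $\tau$, and the compact set or path under discussion. They never depend on the step sizes, schedule or horizon.

### B. Assumption

**Assumption 1 (Equivalent Minimizers).** $\mathcal M$ is a smooth embedded manifold of critical points of $F$. Each $L_i$ is constant on $\mathcal M$, and the Hessian $H_z$ of $F$ is positive definite on the normal space at every $z\in\mathcal M$.

Let $P_z$ be the orthogonal projector onto the tangent space. On $\mathcal M$ the head gradients vanish, so $X_i=\nabla L_i$ there. Hence
$$P_zH_z=0,\qquad P_zX_i(z)=0. \tag{3}$$
Define the tangent fields $B_{ij}(z)=P_z\,DX_i(z)X_j(z)$.

### C. Auxiliary Bounds

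Fix a compact set $\mathcal K\subset\mathcal M$. The nearest-point projection $\pi$ onto $\mathcal M$ is smooth near $\mathcal K$. For $\lambda\in\{0,1\}$, define
$$y_1=0,\qquad y_{r+1}=(1-\lambda h_r)y_r+h_ru_r, \tag{4}$$
$$\xi_r=\omega_r+\sum_iy_{r,i}X_i(\omega_r),\qquad z_r=\pi(\xi_r),\qquad n_r=\|\xi_r-z_r\|.$$
Call round $r$ *regular* if $\operatorname{dist}(\xi_r,\mathcal K)$, $\|y_r\|$ and $h_r$ are all at most a sufficiently small constant $\varrho$. Let $r^*$ be the first round that is not regular.

**Lemma 1 (One Round).** In a regular round,
$$\mathbb E[n_{r+1}^2\mid\mathcal F_r]\le(1-ch_r)n_r^2+Ch_r(\|y_r\|^2+h_r), \tag{5}$$
$$z_{r+1}-z_r=-h_r\sum_{i,j}y_{r,i}u_{r,j}B_{ij}(z_r)+e_r. \tag{6}$$
Here $e_r=h_r\chi_r+O\big(h_r(n_r^2+\|y_r\|^2+h_r)\big)$, and $\chi_r$ is a bounded martingale difference that vanishes with exact gradients.

*Proof.* Drop the index $r$, and put $\nu=\xi-z$ and $\beta=n+\|y\|$. Then $\omega-z=\nu+O(\|y\|)$ and $\nabla F(\omega)=H_z(\omega-z)+O(\beta^2)$.

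Expand $X_i(\omega_{r+1})$ about $\omega$ and use (2) and (4). The two terms $\pm h\sum_iu_iX_i$ cancel, leaving
$$\xi_{r+1}-\xi=-h\Big[\nabla F+\lambda\sum_iy_iX_i+\sum_{i,j}y_iu_j\,DX_iX_j+\tilde\zeta\Big]+O(h\beta^2+h^2).$$
The fields are evaluated at $\omega$, and $\tilde\zeta=\zeta+\sum_iy_i\,DX_i\,\zeta$ has conditional mean zero.

The squared distance to $\mathcal M$ is smooth, with gradient $2\nu$ at $\xi$. Its expected increment is therefore at most
$$-2h\langle\nu,H_z\nu\rangle+Chn(\|y\|+\beta^2)+Ch^2.$$
Assumption 1, Young's inequality and the smallness of $\varrho$ give (5).

Next, $z_{r+1}-z=D\pi(\xi)(\xi_{r+1}-\xi)+O(h^2)$, and $D\pi(\xi)=P_z+O(n)$. By (3), this map sends the first two terms in the bracket to $O(\beta^2)$. It sends the third to $\sum y_iu_jB_{ij}(z)+O(\beta^2)$. Taking $\chi=-D\pi(\xi)\tilde\zeta$ proves (6). ∎

**Lemma 2 (Accumulated Error).** Let $R\le\infty$, and suppose that surely
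$$n_1^2+\sum_{r\le R}h_r(\|y_r\|^2+h_r)\le J\le1 .$$
Outside an event of probability at most $CJ^{1/3}$,
$$n_r+\Big\|\sum_{s<r}e_s\Big\|\le CJ^{1/3}\qquad\text{for all } r\le\min\{r^*,R+1\}.$$
With exact gradients there is no exceptional event. If $R=\infty$ and $\sum h_r=\infty$, then almost surely on $\{r^*=\infty\}$ we have $n_r\to0$ and $\sum e_r$ converges.

*Proof.* Stop all processes at $\min\{r^*,R+1\}$. By (5),
$$n_r^2+c\sum_{s<r}h_sn_s^2+C\Big(J-\sum_{s<r}h_s(\|y_s\|^2+h_s)\Big)$$
is a nonnegative supermartingale with initial value $O(J)$. Thus $\Pr(\sup n_r^2>J^{2/3})\le CJ^{1/3}$ and $\mathbb E\sum h_rn_r^2\le CJ$.

It follows that $\mathbb E\sum\|e_r-h_r\chi_r\|\le CJ$. The martingale $\sum h_r\chi_r$ has second moment at most $CJ$. Markov's and Doob's inequalities give the stated bound. With exact gradients, the same estimates give $n_r\le C\sqrt J$ and $\sum\|e_r\|\le CJ$ deterministically.

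Martingale convergence shows that $\sum e_r$ and $n_r^2$ converge. Since $\sum h_rn_r^2<\infty$, the limit of $n_r^2$ is zero when $\sum h_r=\infty$. ∎

### D. Main Drift Results

**Theorem 1 (Compatibility Bound).** Under Assumption 1, let $z\in\mathcal K$ and take $\lambda=1$ in (4). Suppose that surely
$$\|\omega_1-z\|^2+\sum_{r\le R}h_r(\delta_r\|y_r\|+h_r)\le J,$$
where $J$ is sufficiently small. Then $\|\omega_r-z\|\le CJ^{1/3}$ for all $r\le R+1$, with probability at least $1-CJ^{1/3}$, and surely with exact gradients. If $R=\infty$ and $\sum h_r=\infty$, then on this event $\omega_r$ converges to a point of $\mathcal M$. Moreover:

(a) $\sum_{r\le R}h_r\delta_r\|y_r\|\le\sum_{r\le R}h_r\delta_r^2$.

(b) If $h_r=h$, $\delta_r\le\delta$ and the discrepancy is at most $\Delta$, then $\|y_r\|\le\min\{\delta,h\Delta\}$.

*Proof.* Since $y_{r+1}$ is a convex combination of $y_r$ and $u_r$, all these vectors have norm at most 2. Hence
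$$\|y_{r+1}\|^2\le\|y_r\|^2-2h_r\|y_r\|^2+2h_r\delta_r\|y_r\|+16h_r^2. \tag{7}$$
So $\sup\|y_r\|^2$ and $\sum h_r\|y_r\|^2$ are $O(J)$, and Lemma 2 applies.

The main terms of (6) have total length $O(J)$. On the good event, $\|\xi_r-z\|\le CJ^{1/3}$ up to and including round $\min\{r^*,R+1\}$. For small $J$ this forces $r^*>R$ and proves the bound.

If $R=\infty$ and $\sum h_r=\infty$, then (7) shows that $\|y_r\|$ converges, necessarily to zero. Lemma 2 and (6) now give convergence of $\omega_r$.

Convexity gives $\|y_{r+1}\|^2\le(1-h_r)\|y_r\|^2+h_r\delta_r^2$. Summing and applying Cauchy–Schwarz proves (a). For (b), convexity gives $\|y_r\|\le\delta$. Also, $y_{r+1}/h=\sum_{s\le r}(1-h)^{r-s}u_s$ is a convex combination of interval sums, so $\|y_{r+1}\|\le h\Delta$. ∎

We now construct schedules that attain this order. A *loop* is a Lipschitz curve $\gamma:[0,1]\to\mathbb R^N$ with $\gamma(0)=\gamma(1)=0$, $\sum_i\gamma_i=0$ and $\|\gamma'\|_1\le1$. Its signed areas define the field
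$$V_\gamma=-\sum_{i,j}\Big(\int_0^1\gamma_i\,d\gamma_j\Big)B_{ij}. \tag{8}$$
Reversing the loop negates $V_\gamma$. An *admissible path* is a continuous map $\bar z:[0,\bar\sigma]\to\mathcal M$ made of finitely many integral curves of such fields.

To follow this path, choose a duration $\ell\in(0,1]$ and amplitudes $b_1,\dots,b_M\in[0,p_{\min}]$ with $\ell^2\sum b_m^2\le\bar\sigma$. Start from $\sigma(0)=0$, and on $[(m-1)\ell,m\ell]$ set
$$\sigma'(t)=\ell b_m^2,\qquad y(t)=b_m\ell\,\gamma(t/\ell-m+1).$$
Here $\gamma$ is the loop driving $\bar z$ at $\sigma((m-1)\ell)$. After time $M\ell$, keep $y=0$ and $\sigma$ constant. With $t_r=\sum_{s<r}h_s$, use the schedule
$$u_r=\big(y(t_{r+1})-y(t_r)\big)/h_r. \tag{9}$$
Then $p+u_r$ is a probability vector. Let $R$ be the least index with $t_{R+1}\ge M\ell$.

**Theorem 2 (Area Law).** Under Assumption 1, fix an admissible path and use (9). Suppose that
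$$J=\|\omega_1-\bar z(0)\|^2+\ell+\sum_{r\le R}h_r^2$$
is sufficiently small. Then
$$\|\omega_r-\bar z(\sigma(t_r))\|\le CJ^{1/3}\qquad\text{for all } r\le R+1,$$
with probability at least $1-CJ^{1/3}$, and surely with exact gradients.

*Proof.* Let $\mathcal K$ be the image of the path and take $\lambda=0$, so that $y_r=y(t_r)$. Put $s_m=b_m^2\ell^2$. Comparing sums with integrals costs $O(h_r^2)$ per round. Therefore
$$\sum h_r\|y_r\|^2\le\ell\sum s_m+CJ\le CJ,\qquad \sum h_r\delta_r\|y_r\|\le\sum s_m+CJ\le C. \tag{10}$$
In particular, Lemma 2 applies.

Over the $m$th loop,
$$-\sum_{i,j}\int y_i\,B_{ij}\big(\bar z(\sigma(t))\big)\,dy_j=s_mV_\gamma\big(\bar z(\sigma((m-1)\ell))\big)+O(s_m^2).$$
This equals the increment of $\bar z\circ\sigma$ up to $O(s_m^2)$, unless the path switches fields during the loop. Each of the finitely many switches costs $O(\ell^2)$, as does an unfinished loop. Also $\sum s_m^2\le\ell^2\bar\sigma$. Hence $\bar z_r=\bar z(\sigma(t_r))$ satisfies
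$$\bar z_r=\bar z_1-\sum_{s<r}h_s\sum_{i,j}y_{s,i}u_{s,j}B_{ij}(\bar z_s)+O(J).$$

Subtract this from the sum of (6). On the good event, for $r\le\min\{r^*,R+1\}$,
$$\|z_r-\bar z_r\|\le CJ^{1/3}+C\sum_{s<r}h_s\delta_s\|y_s\|\,\|z_s-\bar z_s\|.$$
The discrete Gronwall inequality and (10) give $\|z_r-\bar z_r\|\le CJ^{1/3}$. Since $n_r\le CJ^{1/3}$ and $\|y_r\|\le\ell$, we get $r^*>R$, and the claim follows. ∎

## IV. Lifetime and Convergence Analysis

### A. Linear Autoencoder and Assumptions

The experiments in [1] use a linear autoencoder. Let $E\in\mathbb R^{k\times d}$ be the encoder, $D\in\mathbb R^{d\times k}$ the decoder, and $\Phi_i$ linear heads, where $2\le k<d$. Learner $i$ has input covariance $\Sigma_i\succ0$, targets $W_ix$, and reconstruction weight $\mu_i>0$. In the Frobenius norm,
$$L_i=\tfrac12\|(\Phi_iE-W_i)\Sigma_i^{1/2}\|^2+\tfrac{\mu_i}2\|(DE-I)\Sigma_i^{1/2}\|^2 .$$

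**Assumption 2 (Realizable Spanning Tasks).** The matrix $\bar\Sigma=\sum_ip_i\mu_i\Sigma_i$ has eigenvalues $\lambda_k>\lambda_{k+1}$. If $U$ contains its top $k$ orthonormal eigenvectors, then $W_i=\Psi_iU^\top$ with $\sum_i\Psi_i^\top\Psi_i\succ0$.

Define
$$\mathcal M=\big\{z(A)=(A^{-1}U^\top,\ UA,\ (\Psi_iA)_i):A\in GL_k\big\},\qquad K_i=\mu_i(I-UU^\top)\Sigma_iU .$$
We use two conditions on the heterogeneity of the inputs.

- **(G1)** Some matrix $K_i^\top K_j-K_j^\top K_i$ is nonzero.
- **(G2)** These matrices span all skew-symmetric $k\times k$ matrices.

Condition (G1) is generic for $N\ge3$, and (G2) is generic for $N\ge k+1$. Indeed, changing the off-diagonal blocks of the $\Sigma_i$ moves $(K_i)$ over an open subset of the linear space $\{U^\top K_i=0,\ \sum p_iK_i=0\}$. Each condition fails on an algebraic subset of this space. That subset is proper: take $K_i=w\,\mathbf e_i^\top$ for $i\le\min\{k,N-1\}$, with a unit vector $w\perp U$, and solve for $K_N$.

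### B. Geometry of the Minimizers

The tangent vectors of $\mathcal M$ are $T_S=(-SE,\ DS,\ (\Phi_iS)_i)$ for $S\in\mathbb R^{k\times k}$. Put
$$Y=D^\top D+\sum_ip_i\Phi_i^\top\Phi_i,\qquad Q=Y-EE^\top .$$
The matrix $Q$ is the layer imbalance familiar from gradient flow [17]. A *leaf* is the set of points $z(A)$ with a given $Q$ and a given sign of $\det A$.

**Lemma 3 (Rotation Fields).** Under Assumption 2:

(a) $\mathcal M$ consists of global minimizers and satisfies Assumption 1.

(b) $V_\gamma(z(A))=T_S$, where $S$ is the unique solution of
$$SEE^\top+YS=A^{-1}\Omega_\gamma A^{-\top},\qquad \Omega_\gamma=\sum_{i,j}\Big(\int\gamma_i\,d\gamma_j\Big)K_j^\top K_i. \tag{11}$$

(c) Leaves are compact connected manifolds of dimension $k(k-1)/2$, and they vary continuously in Hausdorff distance. For even $k$, the points $z$ and $-z$ lie in the same leaf.

(d) Under (G1), some $V_\gamma$ vanishes nowhere. Under (G2), any two points of a leaf are joined by an admissible path within it.

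*Proof.* (a) On $\mathcal M$ the task losses vanish and $DE=UU^\top$, so each $L_i$ is constant. The total reconstruction loss $\frac12\|(DE-I)\bar\Sigma^{1/2}\|^2$ is minimal by the Eckart–Young theorem.

By the $GL_k$ symmetry, it suffices to identify the Hessian kernel at $A=I$. Use a basis in which $\bar\Sigma=\operatorname{diag}(\Lambda,\Lambda_\perp)$. After subtracting a tangent vector, a perturbation has the form $D=\binom IZ$ and $E=(I+S_1\ \ S_2)$. The quadratic part of twice the reconstruction loss is
$$\|S_1\Lambda^{1/2}\|^2+\|(S_2-Z^\top)\Lambda_\perp^{1/2}\|^2+\|Z\Lambda^{1/2}\|^2-\|\Lambda_\perp^{1/2}Z\|^2 .$$
The last difference is at least $(\lambda_k-\lambda_{k+1})\|Z\|^2$, and the task Hessian is positive semidefinite. A kernel vector therefore has $Z=S_1=S_2=0$. The task terms then force its head components to vanish.

(b) On $\mathcal M$, we have $\nabla_EL_i=0$ and
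$$G_i:=\nabla_DL_i=\mu_i(DE-I)\Sigma_iE^\top=-K_iA^{-\top},\qquad D^\top G_i=0 .$$
Differentiating $X_i$ in the direction $X_j=(0,G_j,0)$ gives the encoder component $\mu_iG_j^\top(DE-I)\Sigma_i$ and the decoder component $\mu_iG_jE\Sigma_iE^\top$. Hence, for every $S'$,
$$\langle T_{S'},B_{ij}\rangle=-\langle S',G_j^\top G_i\rangle,\qquad \langle T_{S'},T_S\rangle=\langle S',\mathcal A(S)\rangle,$$
where $\mathcal A(S)=SEE^\top+YS$. The operator $\mathcal A$ is positive definite. Substitution into (8) proves (11).

(c) The derivative of $Q$ along $T_S$ is $\mathcal A(S)+\mathcal A(S)^\top$. Thus $Q$ is a submersion from $\mathcal M$ to the symmetric matrices.

It is also proper. If $x$ is a unit right singular vector of $A$ with singular value $s$, then
$$s^2-s^{-2}\le x^\top Qx\le Cs^2-s^{-2},$$
so a bound on $Q$ bounds $s$ above and away from zero.

By Ehresmann's theorem, a proper submersion onto a connected manifold is a fiber bundle. Here the image is open and closed, and the base is a vector space, so each of the two components of $\mathcal M\cong GL_k$ is the product of the base and a compact connected fiber. This gives the dimension and continuity claims. Finally, $-z(A)=z(-A)$ has the same $Q$, and $\det(-A)=\det A$ for even $k$.

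(d) Integration by parts shows that $\Omega_\gamma$ is skew-symmetric, so $V_\gamma$ is tangent to the leaves. Take a suitably scaled triangle with vertices $0$, $\mathbf e_i-p$ and $\mathbf e_j-p$. Since $\sum p_iK_i=0$, its $\Omega_\gamma$ is a nonzero multiple of $K_j^\top K_i-K_i^\top K_j$. This proves the claim under (G1).

Under (G2), the fields span every tangent space of a leaf. The inverse function theorem, applied to compositions of their flows, shows that each class of mutually reachable points is open in the leaf. Connectedness leaves only one class. ∎

### C. Main Lifetime Result

Start at $\omega_1=z(A_0)\in\mathcal M$ with a constant step $h$. The task loss of the heads retained from round 1 is
$$\operatorname{Stale}(E)=\tfrac12\sum_ip_i\|(\Psi_iA_0E-W_i)\Sigma_i^{1/2}\|^2 .$$
By Assumption 2, it is positive at every point of $\mathcal M$ other than $\omega_1$.

Consider deterministic schedules with $\delta_r\le\delta$ and discrepancy at most $\Delta$. The *lifetime* $R_\varepsilon$ is the least $R$ for which some such schedule makes $\max_{r\le R+1}\operatorname{Stale}(E_r)>\varepsilon$ with probability at least $1/2$.

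**Theorem 3 (Lifetime of Retained Heads).** Suppose Assumption 2 and (G1) hold. For every sufficiently small $\varepsilon>0$ there are $c,C,K,h_0>0$ with the following properties. Let $h\le h_0$, $\delta\le p_{\min}$ and $\rho=\min\{\delta,h\Delta\}$.

(a) $R_\varepsilon\ge c/\big(h(\delta\rho+h)\big)$.

(b) $R_\varepsilon\le C/\big(h(\delta\rho+h)\big)$, provided that either $\delta\rho\ge Kh$, or gradients are exact and $\tau\ge2$.

(c) If (G2) holds, $k$ is even and $\delta\rho\ge Kh$, then one of these schedules reaches $\|\omega_r+\omega_1\|\le\varepsilon$ within $C/(h\delta\rho)$ rounds, with probability at least $1-\varepsilon$. Every retained predictor is then $-W_i+O(\varepsilon)$.

With exact gradients, the runs in (b) and (c) satisfy $\|\nabla F\|^2+F-\min F=O(\rho^2+h)$ throughout.

*Proof.* (a) Apply Theorem 1(b) with $J=Rh(\delta\rho+h)$, and use $\operatorname{Stale}(E_r)\le C\|\omega_r-\omega_1\|^2$.

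(b) First let $\delta\rho\ge Kh$. By Lemma 3(d), an admissible path joins $\omega_1$ to a different point of $\mathcal M$. Take $\varepsilon$ below half the value of $\operatorname{Stale}$ at that point.

Use (9) with $b_m=\delta$, $\ell=\ell_0\rho/\delta$ and $M=\lfloor\bar\sigma/(\delta\ell)^2\rfloor$, where $\ell_0\le1$ is a small constant. Since $\|\gamma\|_1\le1/2$, the discrepancy is at most $\delta\ell/h\le\Delta$. Furthermore,
$$R\le\frac{\bar\sigma}{\ell_0h\delta\rho}+1,\qquad J\le\ell_0+\frac{\bar\sigma}{\ell_0K}+h^2,\qquad \sigma(M\ell)\ge\bar\sigma-\ell_0^2 .$$
Choose $\ell_0$ small, then $K$ large and $h_0$ small. Theorem 2 brings the run as close to the endpoint as desired, with probability as close to one as desired.

It remains to treat $\delta\rho<Kh$ with exact gradients and $\tau\ge2$. Take $u_r=0$. Expanding (2) one order further gives the known local-step correction (compare [11]):
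$$\omega_{r+1}=\omega_r-h\nabla F+\frac{\tau-1}{4\tau}h^2\nabla g+O(h^3),\qquad g=\sum_ip_i\big(\|\nabla_\theta L_i\|^2+\|\nabla_{\phi_i}L_i\|^2\big).$$
Near $\omega_1$ this implies $n_{r+1}\le(1-ch)n_r+Ch^2$, so $n_r=O(h)$. By (3),
$$z_{r+1}=z_r+\frac{\tau-1}{4\tau}h^2P_{z_r}\nabla g(z_r)+O(h^3).$$
On $\mathcal M$, the function $g=\sum p_i\|K_iA^{-\top}\|^2$ is positive and homogeneous of degree $-2$ in $A$. Hence $P_z\nabla g\ne0$. The recursion is an Euler scheme with step of order $h^2$ for this field, so within $O(h^{-2})$ rounds it comes within $o(1)$ of a fixed point of $\mathcal M$ different from $\omega_1$. Decreasing $\varepsilon$ if necessary proves (b).

(c) Repeat the first construction with a path from $\omega_1$ to $-\omega_1$, which exists by Lemma 3(c) and (d).

In all these runs $\|y_r\|\le\rho$. With exact gradients, (5) gives $\operatorname{dist}(\omega_r,\mathcal M)^2=O(\rho^2+h)$, which proves the last statement. ∎

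*Lifetime Remark.* In the setting of (c), with exact gradients, take $\eta_R=R^{-2/3}$, $\delta=R^{-1/8}$ and $\Delta=\infty$. All three asymptotic conditions of [1] hold, yet the retained predictors are reversed after $O(R^{11/12})$ rounds. If $u_r=0$ afterward, Theorem 1 keeps them nearly reversed through round $R$. The run stays in a fixed compact set, so the smoothness and bounded-gradient assumptions of [1] can be met by cutting off the losses outside it. Those conditions therefore cannot imply compatibility. By Theorem 1, adding $\eta_R\sum_{r\le R}\delta_r^2\to0$ and $\eta_R^2R\to0$ suffices.

### D. Main Convergence Result

**Theorem 4 (Convergence Threshold).** Let $\sum h_r=\infty$ and $\sum h_r^2<\infty$, and let $\bar\delta_r\in[0,p_{\min}]$ be nonincreasing.

(a) Suppose $\sum h_r\bar\delta_r^2<\infty$ and Assumption 1 holds. If $\delta_r\le\bar\delta_r$, then almost surely the run converges whenever it has a limit point in $\mathcal M$.

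(b) Suppose $\sum h_r\bar\delta_r^2=\infty$, Assumption 2 and (G2) hold, and gradients are exact. If the run from $\omega_1$ with zero mismatch converges to a point of $\mathcal M$, then some schedule with $\delta_r\le\bar\delta_r$ gives a bounded run from $\omega_1$ whose set of limit points is an entire leaf. In this run $F\to\min F$ and $\nabla F\to0$, but the encoder does not converge.

*Proof.* (a) Fix a compact $\mathcal K\subset\mathcal M$ and a small $J$. Stop at the first round $r$ with
$$\operatorname{dist}(\omega_r,\mathcal K)^2+\sum_{s\ge r}h_s(\bar\delta_s^2+h_s)\le J .$$
Every run with a limit point in $\mathcal K$ stops. Restarting Theorem 1 at that round shows that the probability of stopping and then failing to converge is at most $CJ^{1/3}$. Let $J\to0$, and cover $\mathcal M$ by countably many compact sets.

(b) We build the schedule in stages. Suppose the schedule built so far has finitely many nonzero entries, and its run converges to $z^{(j)}\in\mathcal M$, with leaf $\mathcal L_j$. This holds initially by hypothesis. Put $\varepsilon_j=2^{-j}$. By Lemma 3, there is a closed admissible path in $\mathcal L_j$ that starts at $z^{(j)}$ and is $\varepsilon_j$-dense in that leaf.

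Start (9) at a round $r_j$ after the end of the previous stage. Regard $\bar\delta_r$ as a step function $\bar\delta(t)$ on the intervals $[t_r,t_{r+1})$, and let $b_m$ be its value at the end of loop $m$. Monotonicity gives $\delta_r\le\bar\delta_r$. It also gives $\sum_mb_m^2=\infty$, because $\int\bar\delta(t)^2dt=\infty$. Hence finitely many loops bring $\sigma$ within $\ell^2$ of $\bar\sigma$. Afterward, use zero mismatch.

Take $\ell$ small and $r_j$ large. By Theorem 2, the run follows the whole closed path to any prescribed accuracy. By Theorem 1, it then stays within $\varepsilon_j$ of $z^{(j)}$ and converges to some $z^{(j+1)}\in\mathcal M$. This completes the stage.

The points $z^{(j)}$ form a Cauchy sequence in the closed set $\mathcal M$, so their leaves converge to a leaf $\mathcal L_\infty$. The iterates between rounds $r_j$ and $r_{j+1}$ are within Hausdorff distance $2\varepsilon_j$ of $\mathcal L_j$. The set of limit points is therefore $\mathcal L_\infty$. Distinct points of this leaf have distinct encoders. ∎

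*Convergence Remark.* By Theorem 1, the hypothesis on $\omega_1$ in (b) holds for starts near a point of $\mathcal M$ when $\sum h_r^2$ is small. For $h_r\propto r^{-2/3}$ and $\bar\delta_r\propto r^{-\alpha}$, local convergence is guaranteed exactly when $\alpha>1/6$. Summability of the errors would require $\alpha>1/3$, while the mismatch condition of [1] holds for every $\alpha>0$.

## V. Evaluation on a Ring Road

### A. Scenario

Take three platoons with $p_i=1/3$, $k=2$, $d=3$ and $\mu_i=\mu$. Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors at successive counterclockwise angles of $120^\circ$. Inputs are centered Gaussian, with
$$\Sigma_i=\begin{pmatrix}2I_2&v_i\\v_i^\top&1\end{pmatrix},\qquad W_i=(v_i^\top\ \ 0).$$
Accuracy is the probability of predicting the sign of $W_ix$. Training uses exact gradients and starts at the global minimizer $z(I)$.

The platoons pass in turn through a stretch of road where they split into two clusters for $\kappa$ rounds. Elsewhere each forms one cluster. Every platoon participates in every round, and every cluster contains a single task. By (1), the weights cycle through
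$$(\tfrac12,\tfrac14,\tfrac14),\qquad(\tfrac14,\tfrac12,\tfrac14),\qquad(\tfrac14,\tfrac14,\tfrac12)$$
under every within-cluster reliability rule. One vehicle disconnects at the start.

### B. Rotation Rate and Accuracy

**Corollary 1.** Put
$$\vartheta_r=\frac{\mu^2\kappa h^2(r-1)}{160\sqrt3},\qquad \epsilon=(\kappa h+1/\kappa)^{1/3}.$$
If $\epsilon$ is sufficiently small, then in every round with $\vartheta_r\le\pi$ the connected vehicles have accuracy $1-O(\epsilon)$. The absent vehicle's head, attached to the current encoder, has accuracy $1-\vartheta_r/\pi+O(\epsilon)$.

*Proof.* Here $\bar\Sigma=\mu\operatorname{diag}(2,2,1)$ and $K_i=\mu\,\mathbf e_3v_i^\top$. The schedule is (9) with $b_m=1/3$, $\ell=3\kappa h$, and $\gamma'=\frac34(\mathbf e_i-p)$ on the $i$th third of $[0,1]$.

The curve $\sum_i\gamma_iv_i$ is a counterclockwise equilateral triangle of side $1/4$ and area $\sqrt3/64$. Hence
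$$\Omega_\gamma=\frac{\sqrt3\,\mu^2}{64}\,\Gamma,\qquad \Gamma=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
When $A$ is a rotation, $EE^\top=I$ and $Y=\frac32I$, so (11) gives $S=\frac{\sqrt3\,\mu^2}{160}\Gamma$.

Since $\sigma(t_r)=\kappa h^2(r-1)/3$, the admissible path passes through $z(e^{\vartheta_r\Gamma})$. Over one full rotation, $J=O(\kappa h+1/\kappa)$. Theorem 2 therefore gives $\omega_r=z(e^{\vartheta_r\Gamma})+O(\epsilon)$.

The active predictors are thus $W_i+O(\epsilon)$, and the retained predictor is $v_i^\top e^{-\vartheta_r\Gamma}U^\top+O(\epsilon)$. The vector $U^\top x$ is an isotropic Gaussian, for which two linear classifiers at angle $\vartheta$ disagree with probability $\vartheta/\pi$. ∎

The reconstruction term causes this rotation: with $\mu=0$, the run never moves. Reversing the traffic reverses the rotation.

The failure can be avoided by changing the retention rule. A vehicle can store its last encoder and, on return, replace $\Phi_i$ by $\Phi_iE_{\rm old}E_{\rm new}^{+}$, where $+$ denotes the pseudoinverse. When both states lie in $\mathcal M$, the two encoders have the same row space, and this restores $W_i$ exactly.

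## VI. Conclusion

Stationarity of a shared autoencoder does not keep retained heads valid. For the linear autoencoders and conditions of Section IV, we obtained matching bounds on the worst-case head lifetime and the exact mismatch threshold for local convergence of the encoder. Ordinary re-clustering already produces the rotation, and no within-cluster reliability rule prevents it in our example.

These results are asymptotic, their constants depend on the instance, and they make no claim about the 200-round simulations in [1]. Sharp rates under random mobility, and under dropouts of entire platoons, remain open.
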